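# Extreme singular values in deep residual learning: exact edges, outliers and the critical weight scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the extreme singular values of the input-output Jacobian of a randomly initialized residual network (ResNet) with Gaussian or orthogonal weights. No independence between the forward and backward passes is assumed. The width $N$ and depth $L$ grow jointly, subject only to $L/\log N\to\infty$, a condition that cannot be dropped in general. Let the weight variance be $\sigma_w^2=c/L$. For sigmoidal activations there are no outliers, and the condition number predicted by free probability is exact. For rectifiers such as ReLU the prediction is false. Exactly one singular value diverges, at the rate $\exp((\kappa+o(1))\sqrt{cL})$ with an explicit $\kappa$, and the smallest one undergoes a phase transition that we locate exactly. The critical scale for rectifiers is $\sigma_w^2=O(1/L^2)$ rather than $O(1/L)$.

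**Index Terms.** Residual network, weight initialization, Jacobian matrix, condition number, outlier, matrix martingale.

## I. Introduction

The propagation of gradients through a deep network is governed by its input-output Jacobian $J$. For ResNets, Ling, He and Qiu [1] derived the mean, the variance and the limiting density of the spectrum of $JJ^T$, assuming that the forward and backward weights are independent. They identified the endpoints of this density with the extreme eigenvalues and obtained a formula for the condition number. They concluded that $\sigma_w^2=O(1/L)$ is necessary and sufficient for a spectrum of order one, for essentially every activation.

A limiting density cannot detect an individual eigenvalue. Moreover, the neglected dependence has rank one in each layer, which is the kind of perturbation that creates outliers. This raises a question:

*Does the whole Jacobian spectrum concentrate, or only its bulk?*

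### A. Related work

Tarnowski et al. [2] derived the same density, also taking freeness for granted. At fixed depth, Yang [3] justified such bulk calculations for Gaussian weights, and Collins and Hayase [4] did so for plain networks with orthogonal weights. The Jacobian norm of plain ReLU networks, with the width tending to infinity first, is studied in [5], [6].

Deep limits of scaled ResNets are treated in [7]–[9]. It is known that a residual branch with nonzero mean is incompatible with the $L^{-1/2}$ scaling of the forward pass, and [10] subtracts the mean for this reason.

The closest edge result is that of Banna, Capitaine and Cébron [11], who prove strong convergence for Brownian motion on $GL_N(\mathbb C)$. This is a continuous analogue of the *linear* ResNet and has independent increments. To our knowledge, the extreme singular values of the nonlinear deep model of [1] have not been determined.

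### B. Our contributions

We prove an edge theorem for products of dependent random matrices (Theorem 1) and apply it in three ways.

- For any activation, all but $O(\sqrt L)$ eigenvalues lie near the predicted support (Theorem 2).
- For sigmoidal activations, all eigenvalues do (Theorem 3).
- For rectifiers, we find every outlier (Theorem 4). This corrects the sufficiency claim and the condition number formula of [1].

Theorems 3 and 4 together cover all six activations tested in [1].

Several ideas are borrowed. Conditioning a weight matrix on its action in the forward pass is standard [3]. Annealed spherical integrals of sharply sub-Gaussian matrices come from Guionnet and Husson [12], and the multiplicative spherical integral is studied in [13]. Nets and Euler schemes are used for matrix diffusions in [14]. The eigenvalue equation for a multiplicative spike is that of [15].

## II. Problem Statement and Preliminaries

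### A. Problem set up

For a deterministic input $x^0\in\mathbb R^N$, let

$$h^l=W^lx^{l-1}+b^l,\qquad x^l=x^{l-1}+\phi(h^l),\qquad J_l=(I+A_l)\cdots(I+A_1),\tag{1}$$

where $A_l=D^lW^l$ and $D^l=\operatorname{diag}\phi'(h^l)$. Put $J=J_L$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $JJ^T$.

The activation $\phi$ is Lipschitz and $\phi'$ has bounded variation. All weights and biases are independent, and $b^l\sim\mathcal N(0,\sigma_b^2I)$ with $\sigma_b\ge0$. Writing $\sigma=\sigma_w$, either $W^l$ has i.i.d. $\mathcal N(0,\sigma^2/N)$ entries or $W^l/\sigma$ is Haar orthogonal. Unless stated otherwise,

$$N\to\infty,\qquad L/\log N\to\infty,\qquad L\sigma^2=O(1).\tag{2}$$

Let $\mathcal F_l$ be generated by the first $l$ layers, and let $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_{l-1}]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\operatorname{tr}$ for the normalized trace. Matrix error terms are measured in operator norm, and errors in formulas for $\mathbb E_l$ are uniform in $l$ and in the past. Random limits are in probability, and "whp" means with probability tending to one. Finally,

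$$\mathbf e=N^{-1/2}(1,\dots,1)^T,\qquad Q=I-\mathbf e\mathbf e^T,\qquad G\sim\mathcal N(0,1).$$

### B. Signal propagation

Put $y^l=\sigma x^l/\sqrt N$ and $q^l=|y^{l-1}|^2+\sigma_b^2$. Let $n_l$ be the direction of $x^{l-1}$ (a fixed unit vector if $x^{l-1}=0$), and let $P_l=I-n_ln_l^T$. We drop the index $l$ when it is clear.

Write $W^ln_l=\sigma\omega$. We may take $\omega=g/\sqrt N$ for Gaussian weights and $\omega=g/|g|$ for orthogonal weights. Here $g=g^l$ is a standard Gaussian vector, independent of the past and of $b^l$, which we include in $\mathcal F_l$. Then $h^l=|y^{l-1}|\sqrt N\omega+b^l$. Define

$$d_l=\mathbb E_l\,\phi'(h^l_1)^2,\qquad t_l=\sigma^2\sum_{j\le l}d_j,\qquad\theta=t_L.\tag{3}$$

This is the parameter $\theta$ of [1], evaluated along the actual forward pass.

The neurons of a layer are conditionally exchangeable. If a vector $v$ has conditionally exchangeable coordinates and $\mathbb E_l|v|^2\le a$, then $\mathbb E_lvv^T$ is a nonnegative combination of $Q$ and $\mathbf e\mathbf e^T$ with trace at most $a$. Hence

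$$\mathbb E_lv\in\mathbb R\mathbf e,\qquad \mathbb E_lvv^T=a'\mathbf e\mathbf e^T+O(a/N),\qquad 0\le a'\le a.\tag{4}$$

### C. The free limit law

Let $\mu_\theta$ be the law with S-transform $e^{-\theta(2w+1)}$. By Biane [16], its support is $[\lambda_-,\lambda_+]$, where

$$\lambda_\pm(\theta)=\big(1+\theta\pm\sqrt{\theta^2+2\theta}\big)e^{\pm\sqrt{\theta^2+2\theta}},\qquad\lambda_+\lambda_-=1.\tag{5}$$

Let $M(z)=\int\frac{x}{z-x}\,d\mu_\theta(x)$, and define $w_+\in(0,\infty]$ by $w_+(1+w_+)=1/(2\theta)$. By the definition of the S-transform and analytic continuation, $M$ maps $(\lambda_+,\infty)$ decreasingly onto $(0,w_+)$, with inverse

$$z(w)=(1+1/w)\,e^{\theta(2w+1)}.\tag{6}$$

Differentiating $M(z(w))=w$ in $\theta$ shows that the moments $m_k(\theta)$ satisfy

$$\dot m_k=km_k+2\sum_{j=1}^{k-1}(k-j)\,m_jm_{k-j},\qquad m_k(0)=1.\tag{7}$$

### D. Matrix martingales

An adapted sequence $X_l$ is *sub-Gaussian* if $\mathbb E_le^{\langle u,X_lv\rangle}\le e^{C\sigma^2|u|^2|v|^2/N}$ for all $u,v$. An adapted sequence $\mathcal E_l$ is *negligible* if $\mathbb E_l\|\mathcal E_l\|^2\le C\sigma^4$ and $\mathbb E_l\mathcal E_l=o(\sigma^2)$.

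**Lemma 1.** Let $X_l$ be sub-Gaussian, and let $U_l,U_l'$ be predictable with norm at most one.

(a) For all $k,m$ and $t>0$,
$$\mathbb P\Big(\max_{l\le k+m}\Big\|\sum_{k<j\le l}X_jU_j\Big\|>t\Big)\le81^Ne^{-Nt^2/(Cm\sigma^2)}.$$

(b) Let $\Delta_l=S_l+\sum_{j\le l}X_j\Delta_{j-1}$ with $S_l$ adapted, and let $\varepsilon>0$ be deterministic. Outside an event of probability $C_1e^{-N}$, for every $m\le L$,
$$\max_{l\le m}\|S_l\|\le\varepsilon\quad\Longrightarrow\quad\max_{l\le m}\|\Delta_l\|\le C_1\varepsilon .$$
The constant $C_1$ does not depend on $S$ or $\varepsilon$.

(c) If $\mathcal E_l$ is negligible, then $\max_l\|\sum_{j\le l}U_j'\mathcal E_jU_j\|\to0$.

The proof is in Appendix A. Only (c) uses $L/\log N\to\infty$.

## III. Theoretical Results

We first isolate the dependence inside one layer, then pass to products, and finally describe the whole spectrum.

### A. Single layer case

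Split

$$A_l=Z_l+\xi_ln_l^T,\qquad Z_l=D^lW^lP_l,\qquad\xi_l=\sigma D^l\omega.\tag{8}$$

Condition on the past and on $(g,b)$. Then $WP$ is Gaussian on $n^\perp$, or is $\sigma$ times a uniform isometry from $n^\perp$ onto $\omega^\perp$. Put $(N',\Omega)=(N,I)$ in the first case and $(N-1,I-\omega\omega^T)$ in the second. Under this conditioning $Z$ is centered, and

$$\mathbb E\,Z_{ij}Z_{i'j'}=\frac{\sigma^2}{N'}(D\Omega D)_{ii'}P_{jj'},\qquad \mathbb E\,e^{\langle u,Zv\rangle}\le e^{\sigma^2|Du|^2|Pv|^2/(2N')}.\tag{9}$$

We also use the Gaussian surrogates $h'=|y^{l-1}|g+b$, $D'=\operatorname{diag}\phi'(h')$ and $\xi'=\sigma D'g/\sqrt N$. For Gaussian weights they equal $h$, $D$ and $\xi$.

Call an adapted sequence $X_l$ of operators on $\mathbb R^N$ or on $\mathbf e^\perp$ *admissible* if $\mathbb E_l\|X_l\|^p\le C_p\sigma^p$ for all $p$ and the following conditions hold.

**(A1)** There are adapted diagonal matrices $0\preceq\Gamma_l\preceq CI$, with $\mathbb E_l\Gamma_l\preceq(d_l+o(1))I$, such that the sequence or its transpose satisfies
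$$\mathbb E_l\exp\Big(\langle u,X_lv\rangle-\frac{\sigma^2}{2N}\langle u,\Gamma_lu\rangle|v|^2\Big)\le1\quad\text{for all }u,v.$$

**(A2)** Uniformly over $\|H\|\le1$, we have $\mathbb E_lX_lHX_l=o(\sigma^2)$. Each of $\mathbb E_lX_lHX_l^T$ and $\mathbb E_lX_l^THX_l$ equals $\sigma^2d_l\operatorname{tr}(H)I+o(\sigma^2)$, plus a matrix of rank at most one and norm at most $C\sigma^2\pi_l$. Here $\pi_l\in[0,1]$ is predictable.

Admissible sequences are sub-Gaussian, and admissibility is preserved by $X_l\mapsto-X_l^T$.

Call $\phi$ *sigmoidal* if $\phi'$ is even, nonnegative and nonincreasing on $[0,\infty)$. The linear, tanh, hard tanh and sigmoid activations are sigmoidal.

**Lemma 2 (Single layer).**

(a) $\mathbb E_l|\phi'(h_1)-\phi'(h_1')|=o(1)$ and $\mathbb E_l|\xi_l-\xi_l'|^2=o(\sigma^2)$.

(b) $Z_l$ is admissible. So is $QZ_lQ$ on $\mathbf e^\perp$, with $\pi_l=|Qn_l|^2$.

(c) If $\phi$ is sigmoidal, then $\xi_l$ and $\xi_l'$ are conditionally centered, $A_l$ is sub-Gaussian, and $Z_l+\xi_l'n_l^T$ is admissible.

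The proof is in Appendix B.

### B. Extension to the multi-layer case

**Theorem 1 (Edges of dependent products).** Let $X_l$ be admissible, $B_l=(I+X_l)\cdots(I+X_1)$ and $K_l=B_l^TB_l$.

(a) Whp, $\max_l\|B_l^{\pm1}\|\le C$.

(b) For each $k$, $\max_l|\operatorname{tr}K_l^k-m_k(t_l)|\to0$. If $\sigma^2\sum_l\pi_l\to0$, the same holds for $\langle f,K_l^kf\rangle$, where $f$ is any deterministic unit vector.

(c) The extreme eigenvalues of $K_L$ are $\lambda_\pm(\theta)+o(1)$.

The proof is in Appendix C. A first consequence holds for every activation.

**Theorem 2 (Any activation).** For arbitrary $x^0$ and $\sigma_b$, and every $\varepsilon>0$, whp

$$\sum_{i=1}^N\big(|\log\lambda_i|-\log\lambda_+(\theta)-\varepsilon\big)_+\le C\sigma L.$$

In particular, at most $C\sqrt L/\varepsilon$ eigenvalues lie outside $[e^{-2\varepsilon}\lambda_-,e^{2\varepsilon}\lambda_+]$. If $L=o(N^2)$, the Lévy distance between the empirical law of the $\lambda_i$ and $\mu_\theta$ tends to zero.

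*Proof.* Let $s_i$ denote ordered singular values. By the Gel'fand–Naimark theorem [17, Thm. III.4.5], for invertible $B,U$ the vector $(\log s_i(BU)-\log s_i(B))_i$ is majorized by $(\log s_i(U))_i$. Hence
$$\sum_i|\log s_i(BU)-\log s_i(B)|\le\Lambda(U):=\sum_i|\log s_i(U)|,$$
and $\Lambda$ is subadditive under products.

Apply Theorem 1 to $Z_l$, and put $U_l=B_l^{-1}J_l$. By (8),
$$U_l=(I+B_l^{-1}\xi_ln_l^TB_{l-1})U_{l-1}.$$
Each factor has at most two singular values different from one. Also $\max_l|\xi_l|\to0$, since $L\sigma^4\to0$. So whp $\Lambda(U_L)\le C\sum_l|\xi_l|\le C\sigma L$. Theorem 1(b) and (c) finish the proof. ∎

### C. Full spectrum characterization

**Theorem 3 (Sigmoidal activations).** Let $\phi$ be sigmoidal, with $x^0$ and $\sigma_b$ arbitrary and possibly dependent on $N$. Then the empirical law of the $\lambda_i$ approaches $\mu_\theta$, and

$$\lambda_1-\lambda_+(\theta)\to0,\qquad\lambda_N-\lambda_-(\theta)\to0,\qquad\operatorname{cond}(J)-\lambda_+(\theta)\to0.$$

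*Proof.* Apply Theorem 1 to $Z_l+\xi_l'n_l^T$. We have
$$J_l-B_l=S_l+\sum_{j\le l}A_j(J_{j-1}-B_{j-1}),\qquad S_l=\sum_{j\le l}(\xi_j-\xi_j')n_j^TB_{j-1}.$$
Stop $S$ when $\|B_l\|>C$. The stopped martingale has expected squared Frobenius norm $o(L\sigma^2)$, by Lemma 2(a). Doob's inequality and Lemma 1(b) give $\|J-B_L\|\to0$. ∎

The lower bound on the depth in (2) cannot be removed.

**Proposition 1.** Take Gaussian weights, hard tanh, $\sigma^2=1/L$, $|x^0|^2=N$, and a sufficiently large constant $\sigma_b$. There is $\eta>0$ such that, if $L\to\infty$ with $L\le\eta\log N$, then $\lambda_+(\theta)<3/2$ but $\lambda_1\ge2-o(1)$ whp.

The proof is in Appendix E.

We turn to activations for which $\xi_l$ has a nonzero mean. Put

$$F(q)=\mathbb E\phi(\sqrt qG),\qquad\kappa=\frac{\phi'(\infty)-\phi'(-\infty)}{\sqrt{2\pi}},\qquad d=\frac{\phi'(\infty)^2+\phi'(-\infty)^2}{2}.$$

Call $\phi$ a *rectifier* if $\kappa>0$ and $F>0$ on $(0,\infty)$. Examples are ReLU, leaky ReLU, softplus, GELU and SiLU.

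We assume that the first pre-activation is of order one. Precisely, we assume finite limits

$$\langle\mathbf e,y^0\rangle\to\zeta_0,\quad|Qy^0|\to\nu,\quad|Qy^0|^2+\sigma_b^2\to\rho,\qquad\text{with }\rho>0\text{ or }\zeta_0>0.\tag{10}$$

This covers $|x^0|^2=O(N)$ with a fixed $\sigma_b>0$. It also covers (leaky) ReLU without biases, because rescaling $x^0$ then leaves $J$ unchanged. Define

$$\chi=2F(\zeta_0^2+\rho)\int_{\zeta_0}^\infty\frac{F'(u^2+\rho)}{F(u^2+\rho)^2}\,du,\qquad s=1+\chi^2\nu^2.\tag{11}$$

**Theorem 4 (Rectifiers).** Let $\phi$ be a rectifier. Assume (10), $L\sigma^2\to c\ge0$ and $L\sigma\to\infty$. Then $\theta\to\theta_*=cd$, the empirical law of the $\lambda_i$ converges to $\mu_{\theta_*}$, and the following hold.

(a) $\dfrac{\log\lambda_1}{2\sigma L}\to\kappa$. This part holds whenever $N,L\to\infty$, at any relative rate.

(b) $\lambda_2\to\lambda_+(\theta_*)$ and $\lambda_{N-1}\to\lambda_-(\theta_*)$.

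(c) The smallest eigenvalue satisfies
$$\lambda_N\to\begin{cases}\lambda_-(\theta_*),& s\le1+\theta_*+\sqrt{\theta_*^2+2\theta_*},\\[4pt] \dfrac1s\exp\Big(-\theta_*\dfrac{s+1}{s-1}\Big),&\text{otherwise.}\end{cases}$$

The proof is in Appendix D. Part (a) shows that the order $\sigma L$ in Theorem 2 is attained.

**Corollary 1 (Critical scales).** Let $\phi$ be a rectifier, and assume (2) and (10).

(a) $\operatorname{cond}(J)$ is bounded in probability if and only if $\sigma_w^2=O(1/L^2)$. The same holds for $\|J\|$.

(b) Let $\sigma_w^2=c/L$ with $c>0$. The moment $\operatorname{tr}(JJ^T)^k$ converges to $m_k(cd)$ if $\limsup L/\log^2N<1/(4ck^2\kappa^2)$. It diverges if $\liminf L/\log^2N$ exceeds this value.

*Proof.* Whp all $\|A_l\|\le1/2$, and then $\log\|J^{\pm1}\|\le2\sum_l\|A_l\|$. This sum has mean $O(\sigma L)$, which proves sufficiency in (a). For necessity, apply Theorem 4 along a subsequence with $\sigma L\to\infty$. For (b), Theorem 4 gives $\operatorname{tr}(JJ^T)^k=\lambda_1^k/N+m_k(cd)+o(1)$. ∎

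## IV. Examples

We evaluate the results for the activations used in [1]. The values below are limits computed from the theorems, and no simulations are reported.

### A. Linear, tanh, hard tanh and sigmoid

By Theorem 3, the condition number formula of [1] is exact in the regime (2), for both weight ensembles and every bias variance.

### B. ReLU and leaky ReLU

Here $F(q)=\kappa\sqrt q$. Take $\sigma_b=0$, and let the angle between $x^0$ and $\mathbf e$ tend to $\alpha<\pi$. Normalizing $|y^0|=1$, formula (11) gives
$$\chi=\frac1{1+\cos\alpha},\qquad s=\frac1{\cos^2(\alpha/2)}.$$

For ReLU with a mean-zero input and $\sigma_w^2=c/L$, we have $s=2$ and $\theta_*=c/2$. Therefore

$$\log\operatorname{cond}(J)\sim\sqrt{\frac{cL}{2\pi}},\qquad\lambda_N\to\begin{cases}\tfrac12e^{-3c/2},&c<1/2,\\ \lambda_-(c/2),&c\ge1/2.\end{cases}$$

At $c=0.01$, the lower edge of the density is about $0.82$, whereas the limit of $\lambda_N$ is about $0.49$. With a fixed $\sigma_b>0$ and $|x^0|^2=O(N)$ we have $s=1$, and only the upper outlier remains.

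### C. Removing the outliers

Random signs were used to decouple ResNet layers by Li, Nica and Roy [18]. A variant of their device removes both outliers.

**Corollary 2.** Let $\phi$ be (leaky) ReLU, $x^0\ne0$ and $\sigma_w^2=c/L$. Replace the update in (1) by $x^l=x^{l-1}+\Sigma^l\phi(h^l)$, where the $\Sigma^l$ are independent diagonal matrices of uniform signs. Then $\lambda_1\to\lambda_+(cd)$ and $\lambda_N\to\lambda_-(cd)$.

*Proof.* The pair $(\Sigma W,\Sigma b)$ is independent of $\Sigma$. Hence, given the past, the signs of $h=\Sigma(\Sigma Wx+\Sigma b)$ are uniform and independent of $\Sigma W$. Conditionally on $D$, the increment $D\Sigma W$ satisfies (9) with $\Omega=P=I$ and $N'=N$. It is admissible by the proof of Lemma 2(b), with $d_l=d$, so Theorem 1 applies. ∎

## V. Discussion and Conclusion

The limiting density is the same for sigmoidal activations and rectifiers, but the conditioning is not. The rank-one dependence between the two passes is harmless in the first class. In the second it accumulates along $\mathbf e$ and changes the critical variance from $1/L$ to $1/L^2$. It also invalidates the predicted spectral mean and variance beyond a depth of order $\log^2N$.

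For activations in neither class, such as SELU, we have only Theorem 2. The same is true of smooth rectifiers with $q^1\to0$, such as GELU with a normalized input and no biases. Locating the outliers in these cases, and in multi-layer or convolutional residual units, remains open.

## References

[1] Z. Ling, X. He, R. C. Qiu, "Spectrum concentration in deep residual learning: a free probability approach," arXiv:1807.11694.

[2] W. Tarnowski, P. Warchoł, S. Jastrzębski, J. Tabor, M. A. Nowak, "Dynamical isometry is achieved in residual networks in a universal way for any activation function," arXiv:1809.08848.

[3] G. Yang, "Tensor Programs III: Neural matrix laws," arXiv:2009.10685.

[4] B. Collins, T. Hayase, "Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case," arXiv:2103.13466.

[5] B. Dadoun, S. Hayou, H. Salam, M. E. A. Seddik, P. Youssef, "On the stability of the Jacobian matrix in deep neural networks," arXiv:2506.08764.

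[6] L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin, S. Sodin, "Randomly initialized autoencoders: fixed points and edge-of-chaos," arXiv:2608.14638.

[7] S. Peluchetti, S. Favaro, "Doubly infinite residual neural networks: a diffusion process approach," arXiv:2007.03253.

[8] P. Marion, A. Fermanian, G. Biau, J.-P. Vert, "Scaling ResNets in the large-depth regime," arXiv:2206.06929.

[9] S. Hayou, G. Yang, "Width and depth limits commute in residual networks," arXiv:2302.00453.

[10] G. Yang, D. Yu, C. Zhu, S. Hayou, "Tensor Programs VI: Feature learning in infinite-depth neural networks," ICLR, 2024.

[11] M. Banna, M. Capitaine, G. Cébron, "Strong convergence of multiplicative Brownian motions on the general linear group," arXiv:2507.13922.

[12] A. Guionnet, J. Husson, "Large deviations for the largest eigenvalue of Rademacher matrices," *Ann. Probab.* 48, 2020.

[13] P. Mergny, M. Potters, "Asymptotic behavior of the multiplicative counterpart of the Harish-Chandra integral and the S-transform," preprint, 2020.

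[14] J. Wei, Z. Yin, "Matrix approximation of free stochastic differential equations," arXiv:2612.18397.

[15] F. Benaych-Georges, R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.* 227, 2011.

[16] P. Biane, "Segal–Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems," *J. Funct. Anal.* 144, 1997.

[17] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[18] M. B. Li, M. Nica, D. M. Roy, "The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization," arXiv:2106.04013.

[19] D. Huang, J. Niles-Weed, J. A. Tropp, R. Ward, "Matrix concentration for products," *Found. Comput. Math.* 22, 2022.

## Appendix

### A. Proof of Lemma 1

(a) The unit sphere has a $1/4$-net with at most $9^N$ points, and $\|H\|\le2\max\langle u,Hv\rangle$ over pairs from the net. Apply the exponential supermartingale inequality to each pair.

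(b) Cut $[0,L]$ into boundedly many intervals, each so short that the bound in (a) with $t=1/2$ is at most $e^{-N}$. Put $R_0=\varepsilon$ and $R_i=2(R_{i-1}+2\varepsilon)$. On the $i$th interval, apply (a) with
$$U_j=R_i^{-1}\Delta_{j-1}\mathbf 1\{\|\Delta_{j-1}\|\le R_i\}.$$
Off the exceptional events, induction on $l\le m$ gives $\|\Delta_l\|\le R_{i-1}+2\varepsilon+R_i/2=R_i$ on that interval.

(c) The conditional means sum to $o(1)$. For the centered part we use the following inequality for Schatten norms [19]: if $p\ge2$ and $\mathbb E[Y\mid X]=0$, then
$$\mathbb E\|X+Y\|_p^2\le\mathbb E\|X\|_p^2+(p-1)\mathbb E\|Y\|_p^2.$$
Take $p=\log N$. With Doob's inequality, the expected squared maximum is at most $CL\sigma^4\log N\le C\log N/L$. ∎

### B. Proof of Lemma 2

(a) We may assume $q>0$. Then $h_1'\sim\mathcal N(0,q)$ and $|h_1-h_1'|\le\sqrt q\,|\sqrt N\omega_1-g_1|$. The probability that a given point lies between $h_1$ and $h_1'$ is therefore at most $\varepsilon+\mathbb P(|\sqrt N\omega_1-g_1|>\varepsilon)$, for any $\varepsilon>0$. Integrating against the finite measure $|d\phi'|$ gives the first claim. The second follows from Cauchy–Schwarz and the identity
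$$\mathbb E_l|\xi-\xi'|^2=\sigma^2\,\mathbb E_l\big(\phi'(h_1)\sqrt N\omega_1-\phi'(h_1')g_1\big)^2 .$$

(b) The norm moments follow from those of $W$. By (9), condition (A1) holds with $\Gamma=(N/N')D^2$. Also by (9),
$$\mathbb E_lZHZ=\frac{\sigma^2}{N'}\mathbb E_l[D\Omega D]H^TP,\qquad\mathbb E_lZHZ^T=\frac{\sigma^2}{N'}\operatorname{Tr}(HP)\,\mathbb E_l[D\Omega D],$$
$$\mathbb E_lZ^THZ=\frac{\sigma^2}{N'}\operatorname{Tr}\big(H\,\mathbb E_l[D\Omega D]\big)P.$$
By (4), $\mathbb E_l[D\Omega D]$ equals $d_lI+O(1/N)$ plus a bounded multiple of $\mathbf e\mathbf e^T$. This gives (A2). Compression by $Q$ removes the $\mathbf e\mathbf e^T$ term and turns $P$ into $Q-(Qn)(Qn)^T$.

(c) Reversing the sign of $(g_i,b_i)$ reverses $\xi_i$ and $\xi_i'$ and fixes the other coordinates. So both vectors are centered, with covariance $O(\sigma^2/N)$. The same symmetry gives
$$\mathbb E_le^{\langle u,\xi\rangle}=\mathbb E_l\prod_i\cosh(u_i\xi_i)\le\mathbb E_le^{C\sigma\langle u,\omega\rangle}.$$
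With (9), this shows that $A_l$ is sub-Gaussian. In (A2), the cross terms between $Z$ and $\xi'n^T$ vanish. The remaining new terms are $O(\sigma^2/N)$, apart from a multiple of $nn^T$ in $\mathbb E_lX^THX$.

For (A1), take $\Gamma=(N/N')\max(D^2,D'^2)$ and integrate out $Z$ using (9). The pairs $(g_i,b_i)$ are independent, so it remains to prove that for real $a$,
$$\mathbb E_l\exp\big(a\phi'(h_1')g_1-\tfrac12a^2\phi'(h_1')^2\big)\le1.$$
Write $h_1'=\sqrt qG$ and $g_1=rG+\sqrt{1-r^2}\,G'$, with $G'$ an independent standard Gaussian. Integrate out $G'$ and use the symmetry of $G$. The left side becomes $\int p(x-\psi(x))\,dx$, where $p$ is the standard normal density and $\psi(x)=|ar|\,\phi'(\sqrt qx)$.

For smooth $\psi$ we have $\int p(x-\psi)(1-\psi')\,dx=1$. Since $\psi$ is even, nonnegative and nonincreasing on $[0,\infty)$,
$$\int p(x-\psi)\,dx=1+\int_0^\infty\psi'(x)\,[p(x-\psi)-p(x+\psi)]\,dx\le1.$$
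Smooth approximation and Fatou's lemma give the general case. ∎

### C. Proof of Theorem 1

*Step 1: a rough bound.* Lemma 1(b) with $S_l=I$ gives $\max_l\|B_l\|\le C_1$ whp. In Steps 2 and 3 we stop martingales when this bound fails.

*Step 2: moments.* Write $K=K_{l-1}$ and
$$\Delta=K_l-K=B_{l-1}^T(X_l+X_l^T+X_l^TX_l)B_{l-1}.$$
By (A2), $\mathbb E_l\Delta=\sigma^2d_lK$ and $\mathbb E_l\Delta K^{j-1}\Delta=2\sigma^2d_l\operatorname{tr}(K^j)K$, up to errors of two kinds: $o(\sigma^2)$, and matrices of bounded rank with norm $O(\sigma^2\pi_l)$. Terms of higher order in $\Delta$ have mean $O(\sigma^3)$. Up to errors of the same kinds,
$$\mathbb E_l(K_l^k-K^k)=\sigma^2d_l\Big(kK^k+2\sum_{j=1}^{k-1}(k-j)\operatorname{tr}(K^j)K^{k-j}\Big).$$

Apply $\operatorname{tr}$ or $\langle f,\cdot f\rangle$. Under the hypotheses of (b), the errors sum to $o(1)$. The part of the increment that is linear in $X_l$ is $\operatorname{Tr}(X_lH)$, with $H$ predictable and of bounded trace norm. By sub-Gaussianity its conditional $L^2$ norm is $O(\sigma/\sqrt N)$. The rest has $L^2$ norm $O(\sigma^2)$. The martingale part therefore has total variance $O(1/N+1/L)$. Comparison with (7), Gronwall's inequality and induction on $k$ prove (b).

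Steps 1 and 2 do not use $L/\log N\to\infty$.

*Step 3: grouping layers.* Choose integers $r\to\infty$ with $r^3\log N=o(L)$ and $r\log r=o(N)$. Split the layers into $r$ consecutive blocks of length at most $2L/r$. Let $X^{(j)}$ and $\Gamma^{(j)}$ be the sums of $X_l$ and $\sigma^2\Gamma_l$ over block $j$, and put
$$\hat B=(I+X^{(r)})\cdots(I+X^{(1)}).$$

Let $l^-$ be the last block endpoint strictly before $l$. By Lemma 1(a), whp $\|B_{l-1}-B_{l^-}\|\le Cr^{-1/2}$ for all $l$. A second application bounds all partial sums of $X_l(B_{l-1}-B_{l^-})$ by $Cr^{-1/2}$. These sums are the forcing term $S$ in the recursion for the difference of the two products at block endpoints. Lemma 1(b), applied to $X^{(j)}$ with $(r,1/r)$ in place of $(L,\sigma^2)$, gives $\|B_L-\hat B\|\to0$.

*Step 4: an upper bound on a spherical integral.* For deterministic $v_j$, let $E_j=\{\|\Gamma^{(j)}\|\le v_j\}$. Iterating (A1) gives, conditionally on the earlier blocks,
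$$\mathbb E\big[e^{\langle u,X^{(j)}u'\rangle}\mathbf 1_{E_j}\big]\le e^{v_j|u|^2|u'|^2/(2N)}.$$
Fix $w>0$. Let $u$ be a unit vector and $g$ an auxiliary standard Gaussian vector. The inequality $\log x\le x-1$ gives
$$|u+Xu|^{wN}\le\mathbb E_g\exp\langle wNu+\sqrt{wN}g,\,Xu\rangle .$$
Hence, when $v_jw<1$,
$$\mathbb E\big[|u+X^{(j)}u|^{wN}\mathbf 1_{E_j}\big]\le\mathbb E_g\,e^{\frac{v_jw}{2}|\sqrt{wN}u+g|^2}\le\exp\Big(\frac N2\,\frac{v_jw(1+w)}{1-v_jw}\Big).\tag{12}$$

Round each $\|\Gamma^{(j)}\|\le C/r$ up to a multiple $v_j$ of $r^{-2}$. There are at most $(Cr)^r=e^{o(N)}$ possible vectors $(v_j)$. By Azuma's inequality, with probability at least $1-Nre^{-L/(Cr^3)}$, no diagonal entry of any $\Gamma^{(j)}$ exceeds its compensator by more than $r^{-2}$. So whp $\sum_jv_j\le\theta+o(1)$.

For each possible vector $(v_j)$, iterate (12), integrate over the uniform measure on the sphere, and apply Markov's inequality. A union bound gives, for every $\varepsilon>0$, whp
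$$\frac2N\log\int|\hat Bu|^{wN}\,du\le\theta w(1+w)+\varepsilon.\tag{13}$$

*Step 5: an outlier contradicts (13).* Put $\hat K=\hat B^T\hat B$. Passing to subsequences, we may assume that the conclusions above hold almost surely, for all rational $w$. Fix a realization. Suppose that along a further subsequence $\theta$ converges, with limit still denoted $\theta$, and $\|\hat K\|\to\lambda>\lambda_+(\theta)$. Choose $z\in(\lambda_+,\lambda)$ with $w=M(z)$ rational.

Let $u_1$ be a unit top eigenvector of $\hat K$, let $\psi(x)=z/(z-\min(x,\lambda_+))$, and let $a>0$. Consider a vector $v$ under the two laws
$$\mathbb P_0=\mathcal N(0,I/N),\qquad\mathbb P_1=\mathcal N(\sqrt a\,u_1,\psi(\hat K)/N).$$
Under $\mathbb P_1$ the following two quantities have variance $O(1/N)$, so by (b),
$$\langle v,\hat Kv\rangle\to zw+\lambda a,\qquad\frac2N\log\frac{d\mathbb P_1}{d\mathbb P_0}\to a+w-\int\log\psi\,d\mu_\theta.$$
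The last integral vanishes at $z=\infty$ and has derivative $-w$ in $\log z$. By (6), it equals $\log(1+w)-\theta w^2$. Changing measure gives
$$\liminf\frac2N\log\mathbb E_{\mathbb P_0}\langle v,\hat Kv\rangle^{wN/2}\ge w\log(zw+\lambda a)-a-w+\log(1+w)-\theta w^2.$$

By Stirling's formula, $\frac2N\log\mathbb E_{\mathbb P_0}|v|^{wN}\to(1+w)\log(1+w)-w$. Subtracting this radial contribution and using (6), we obtain
$$\liminf\frac2N\log\int|\hat Bu|^{wN}du\ge\theta w(1+w)+w\log\Big(1+\frac{\lambda a}{zw}\Big)-a.$$
Since $\lambda>z$, a small $a$ contradicts (13). Thus $\|B_L\|^2\le\lambda_+(\theta)+o(1)$.

*Step 6: the lower edge.* Let $B_l'$ be the product formed from the admissible sequence $-X_l^T$. Then
$$B_l'^TB_l=I-\sum_{j\le l}B_{j-1}'^TX_j^2B_{j-1}.$$
By (A2), $X_j^2$ is negligible. Lemma 1(c), after stopping, gives $\max_l\|B_l'^TB_l-I\|\to0$. This completes (a). It also gives $\|B_L^{-1}\|^2\le\lambda_++o(1)=1/\lambda_-+o(1)$. The reverse inequalities in (c) follow from (b) and (5). ∎

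### D. Proof of Theorem 4

By (4), Lemma 2(a) and Gaussian regression of $g_1$ on $h_1'$,
$$\mathbb E_l(y^l-y^{l-1})=\sigma\big(F(q^l)+o(1)|y^{l-1}|\big)\mathbf e,$$
$$\mathbb E_l\xi_l=\gamma_l\mathbf e,\qquad\gamma_l=\sigma\big(2|y^{l-1}|F'(q^l)+o(1)\big).$$
We always have $|\gamma_l|\le C\sigma$ and $\mathbb E_l|y^l-y^{l-1}|^4\le C\sigma^4(1+|y^{l-1}|)^4$. The map $y\mapsto F(|y|^2+\sigma_b^2)$ is Lipschitz. As $q\to\infty$, both $F(q)/\sqrt q$ and $2\sqrt qF'(q)$ tend to $\kappa$, and $\mathbb E\phi'(\sqrt qG)^2\to d$. In particular, the integral in (11) converges.

Put $\bar\xi_l=\xi_l-\gamma_l\mathbf e$ and $\delta_l=Qn_l$. Let $B_l$ be the product formed from $X_l=-QZ_l^TQ$, which is admissible on $\mathbf e^\perp$. The main task is to prove
$$\|J^{-T}-B_L\Pi\|\to0,\qquad\Pi=Q-\chi\,Qy^0\,\mathbf e^T.\tag{14}$$

*Step 1: short windows.* Let $\ell=\lceil1/\sigma\rceil$ and $J_{l,k}=(I+A_l)\cdots(I+A_{k+1})$. We claim that whp, uniformly over multiples $k$ of $\ell$ and $k\le l\le\min(k+\ell,L)$,
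$$J_{l,k}=\prod_{k<j\le l}(I+\gamma_j\mathbf en_j^T)+o(1),\qquad y^l=y^k+\sigma\sum_{k<j\le l}F(q^j)\mathbf e+o(1)(1+|y^k|).\tag{15}$$

In a given window, stop when $\|J_{l,k}\|$ or $|y^l|/(1+|y^k|)$ exceeds a large constant. Three martingales occur: $\sum Z_jJ_{j-1,k}$, $\sum\bar\xi_jn_j^TJ_{j-1,k}$, and the martingale part of $y^l/(1+|y^k|)$. Each exceeds $\sigma^{1/8}$ in norm with probability $O(\sigma^{3/2})$. For the first, this follows from Lemma 1(a). For the other two, Burkholder's inequality bounds the fourth moment of the maximal Frobenius or Euclidean norm by $C\sigma^2$.

There are $O(1/\sigma)$ windows, so whp none of these events occurs. Gronwall's inequality then shows that no stopping takes place and that (15) holds.

*Step 2: the initial layers.* Fix an integer $n_0$ and put $k_0=n_0\ell$. Let $\zeta$ solve $\dot\zeta=F(\zeta^2+\rho)$ with $\zeta(0)=\zeta_0$, and put $q(t)=\zeta(t)^2+\rho$. By (10), $q(t)$ is bounded below by a positive constant and $\zeta(t)\to\infty$.

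By (15), $y^l=\zeta(\sigma l)\mathbf e+Qy^0+o(1)$ for $l\le k_0$. Likewise $J_{k_0}=\Phi(n_0)+o(1)$, where
$$\dot\Phi=2F'(q(t))\,\mathbf e(\zeta\mathbf e+Qy^0)^T\Phi,\qquad\Phi(0)=I.$$
Put $R(t)=F(q(t))/F(q(0))$ and $\chi(t)=\int_0^t2F'(q(u))/R(u)\,du$. Direct substitution gives
$$\Phi(t)=Q+R(t)\,\mathbf e\big(\mathbf e+\chi(t)Qy^0\big)^T,\qquad\Phi(t)^{-T}=Q+\big(\mathbf e/R(t)-\chi(t)Qy^0\big)\mathbf e^T.$$
As $t\to\infty$, we have $R(t)\to\infty$ and $\chi(t)\to\chi$. Given a small $\varepsilon>0$, we can therefore choose $n_0$ so that whp
$$\|J_{k_0}^{-T}-\Pi\|\le\varepsilon,\qquad y^{k_0}\in\mathcal C:=\{y:|Qy|+1\le\varepsilon\langle\mathbf e,y\rangle\}.\tag{16}$$
From now on, $C$ does not depend on $\varepsilon$, and $\varepsilon'$ denotes quantities that tend to zero with $\varepsilon$.

*Step 3: alignment and the top eigenvalue.* Suppose $y^k\in\mathcal C$ at the start of a window. By (15) and Gronwall's inequality, $y^l/\langle\mathbf e,y^k\rangle$ stays within $\varepsilon'$ of $e^{\kappa\sigma(l-k)}\mathbf e$ during the window. Its $Q$-component changes by $o(1)$. Hence $y^{k+\ell}\in\mathcal C$. By induction, whp for all $k_0\le k\le l\le L$,
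$$|n_{l+1}-\mathbf e|+|\gamma_{l+1}/\sigma-\kappa|+|d_{l+1}-d|\le\varepsilon',\tag{17}$$
$$|y^l|\ge C^{-1}e^{\kappa\sigma(l-k)/2}|y^k|.\tag{18}$$
The quantities in (17) are functions of $x^l$, so they are defined also for $l=L$. Since $k_0\sigma^2\to0$ and $\varepsilon$ is arbitrary,
$$\theta\to cd,\qquad\sigma^2\,\mathbb E\sum_l|\delta_l|^2\to0.\tag{19}$$

After $k_0$, the Jacobian of each full window is within $C\varepsilon'$ of $Q+e^\kappa\mathbf e\mathbf e^T$. Its norm is at most $e^\kappa+C\varepsilon'$. It preserves the cone $\{|Qu|\le\langle\mathbf e,u\rangle\}$, where it multiplies $\langle\mathbf e,u\rangle$ by at least $e^\kappa-C\varepsilon'$. There are $(1+o(1))\sigma L$ such windows. For fixed $\varepsilon$, the factor $J_{k_0}$ and the last incomplete window are bounded and have bounded inverses. This proves (a), and $L/\log N\to\infty$ has not been used.

*Step 4: the misalignments have no preferred direction.* We claim that whp
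$$\Big\|\sigma\sum_{l>k_0}\delta_l\delta_l^T\Big\|\le C\varepsilon^2.\tag{20}$$
Put $r_{k_0}=\max(1,|y^{k_0}|)$ and $r_l=\max(e^{\kappa\sigma/2}r_{l-1},|y^l|)$. Define
$$p_l=Qy^l/r_l,\qquad\eta_l=Q(y^l-y^{l-1})/r_{l-1}.$$
By (4), $\mathbb E_l\eta_l=0$ and $\mathbb E_l\eta_l\eta_l^T=O(\sigma^2/N)$. Also $\mathbb E_l|\eta_l|^4\le C\sigma^4$. Summing the inequalities $e^{\kappa\sigma}p_lp_l^T\preceq(p_{l-1}+\eta_l)(p_{l-1}+\eta_l)^T$ over $l>k_0$ gives
$$\kappa\sigma\sum p_lp_l^T\preceq p_{k_0}p_{k_0}^T+\sum(p_{l-1}\eta_l^T+\eta_lp_{l-1}^T)+\sum\eta_l\eta_l^T.$$

Taking expected unnormalized traces shows that $\sigma\sum\mathbb E|p_l|^2\le C$. The middle sum is therefore a martingale with expected squared Frobenius norm $O(\sigma)$. The last sum has compensator $O(1/N)$, and its martingale part has expected squared Frobenius norm $O(L\sigma^4)$. Finally, whp $|p_{k_0}|\le\varepsilon$ by (16), and $r_l\le C|y^l|$ by (18). This proves (20).

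*Step 5: the inverse Jacobian.* Let $H_l=(I+A_l^T)^{-1}$ if $\|A_l\|\le1/2$, and $H_l=I$ otherwise. Whp $Y_l:=H_l\cdots H_1$ equals $J_l^{-T}$ for all $l$. In both cases,
$$H_l=I-A_l^T+(A_l^T)^2+O(\|A_l\|^3).$$
By (4) and (9), $\mathbb E_lA_l^2=\mathbb E_lZ_l^2+\mathbb E_l[\xi_l\xi_l^T]n_ln_l^T$ equals $O(\sigma^2/N)$ plus an $O(\sigma^2)$ multiple of $\mathbf en_l^T$. Thus
$$H_l=I-\tilde\gamma_ln_l\mathbf e^T-Z_l^T-n_l\bar\xi_l^T+\mathcal E_l,\tag{21}$$
where $\tilde\gamma_l=\gamma_l+O(\sigma^2)$ is predictable and $\mathcal E_l$ is negligible.

Write $V_l=QY_l$ and $a_l=\mathbf e^TY_l$. Let $\tau$ be the first $l\in[k_0,L]$ at which (17) fails or $\|V_l\|>C_1(\|\Pi\|+2)$, with $\tau=\infty$ if there is none. Set $\tau=k_0$ if $\|Y_{k_0}-\Pi\|>\varepsilon$. In the rest of this step, sums run over $k_0<l\le\tau\wedge L$.

For such $l$, (21) shows that $a_l$ has conditional mean
$$(1-\tilde\gamma_l\langle\mathbf e,n_l\rangle)a_{l-1}+o(\sigma^2)(1+|a_{l-1}|)$$
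and conditional variance at most $C\sigma^2(1+|a_{l-1}|^2)$. By (17),
$$\mathbb E_l|a_l|^2\le(1-\kappa\sigma)|a_{l-1}|^2+C\sigma^2.$$
Since $\sigma L\to\infty$, iteration gives
$$\sigma\,\mathbb E\sum|a_{l-1}|^2\le C,\qquad\mathbb E\big[|a_L|^2;\tau>L\big]\to0.\tag{22}$$

The other component satisfies
$$V_l-V_{l-1}-X_lV_{l-1}=-\delta_l\bar\xi_l^TV_{l-1}+Q\mathcal E_lV_{l-1}+(QH_l\mathbf e+\tilde\gamma_l\delta_l)a_{l-1}-\tilde\gamma_l\delta_la_{l-1}.$$
We bound the maximal partial sums of the four terms on the right.

1. The first sum is a martingale. It tends to zero in Frobenius norm by (19) and Doob's inequality.
2. The second tends to zero by Lemma 1(c).
3. In the third, the vector in parentheses has conditional mean $o(\sigma^2)$ and second moment $O(\sigma^2)$. By (22), Doob's inequality and Cauchy–Schwarz, the expected maximum is $O(\sqrt\sigma)$.
4. The fourth is at most $C\|\sigma\sum\delta_l\delta_l^T\|^{1/2}(\sigma\sum|a_{l-1}|^2)^{1/2}$. By (20), (22) and Markov's inequality, this is at most $\sqrt\varepsilon$ with probability at least $1-C\varepsilon-o(1)$.

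With that probability, all partial sums of the right side have norm at most $2\sqrt\varepsilon$. Lemma 1(b), applied to $V_l$ from time $k_0$, then shows together with (16) and (17) that $\tau>L$.

Lemma 1(a) gives $B_{k_0}\to I$, since $k_0\sigma^2\to0$. A second application of Lemma 1(b), now to $V_l-B_l\Pi$, gives $\|V_L-B_L\Pi\|\le C\sqrt\varepsilon$. Combining this with (22) and letting $\varepsilon\to0$ proves (14).

*Step 6: the eigenvalues.* Let $f\in\mathbf e^\perp$ be a unit vector along $Qy^0$ (any unit vector there if $Qy^0=0$). The matrix $B_L\Pi\Pi^TB_L^T$ annihilates $\mathbf e$. On $\mathbf e^\perp$ it equals
$$B_L\big(I+(s-1+o(1))ff^T\big)B_L^T.$$
By (14), the eigenvalues of this restriction are $1/\lambda_N,\dots,1/\lambda_2$, up to a uniform $o(1)$. Theorem 1 and rank-one interlacing give (b) and the limiting law. Here we use that $\mu_{\theta_*}$ is invariant under $x\mapsto1/x$, which follows from Step 6 of Appendix C.

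A number $z>\|K_L\|$ is an eigenvalue of the restriction exactly when
$$(s-1+o(1))\,\langle f,K_L(z-K_L)^{-1}f\rangle=1.$$
By (19) and Theorem 1, the left side converges to $(s-1)M(z)$, locally uniformly on $(\lambda_+,\infty)$. The limiting equation has a root exactly when $s>1+1/w_+$, that is, when
$$s>1+\theta_*+\sqrt{\theta_*^2+2\theta_*}.$$
By (6), the root is $z=s\exp\big(\theta_*\frac{s+1}{s-1}\big)$, and by monotonicity the top eigenvalue converges to it. If there is no root, the top eigenvalue converges to $\lambda_+$. Taking reciprocals proves (c). ∎

### E. Proof of Proposition 1

Since $q^l\ge\sigma_b^2$, we have $\theta\le\mathbb P(|\sigma_bG|\le1)\le1/\sigma_b$. So $\lambda_+(\theta)<3/2$ for large $\sigma_b$.

The process $y^l$ is a martingale. Its increments have norm at most $\sigma$ and conditional covariance at most $(\sigma^2/N)I$. Expanding $|y^l|^2$ shows that whp $\max_l|y^l|^2\le2$.

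The variables $h_i^l/\sqrt{q^l}$ are i.i.d. standard Gaussians. Let $p=\mathbb P(|G|<(2+\sigma_b^2)^{-1/2})$, and choose $\eta<1/\log(1/p)$. Then $Np^L\to\infty$, so whp some neuron has $D^l_{ii}=1$ in every layer. Let $u$ be the coordinate vector of the first such neuron.

Condition on all $(g^l,b^l)$. This fixes the forward pass and $u$, and leaves the matrices $W^lP_l$ independent and Gaussian. By (8),
$$J^Tu=u+\sum_l\langle u,\xi_l\rangle J_{l-1}^Tn_l+\sum_lv_l,\qquad v_l=J_{l-1}^TZ_l^Tu.$$

Here $A_l$ itself is admissible. Steps 1 and 2 of Appendix C give, whp and for all $l$, $\|J_l\|\le C$ and $\operatorname{tr}J_l^TJ_l\ge1-o(1)$. The first sum is therefore $O(\sigma L\sqrt{\log N/N})=o(1)$.

The $v_l$ are conditionally Gaussian martingale differences with covariance $(\sigma^2/N)J_{l-1}^TP_lJ_{l-1}$. After stopping, this covariance has norm $O(\sigma^2/N)$ and unnormalized trace at least $\sigma^2(1-o(1))$. In the expansion of $|u+\sum v_l|^2$, the cross terms have variance $O(1/N)$. The sum $\sum|v_l|^2$ differs from its compensator by a term of variance $O(L\sigma^4)$. Hence $\lambda_1\ge|J^Tu|^2\ge2-o(1)$ whp. ∎
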